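\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}

\title{A Simple Analysis of Stochastic and Online Gradient Descent\\ for Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pairwise learning, each value of the loss involves two examples. Yang, Lei, Wang, Yang and Ying (2021) showed that gradient descent attains the optimal excess risk $\cO(1/\sqrt n)$ for convex losses, smooth or not, when each example is paired only with its predecessor. Their proof combines a convergence theorem for the empirical risk, two stability theorems, and a lemma that converts stability into generalization. We give a short direct proof of their bounds, for all horizons and the same range of step sizes. In each round we delete the earlier updates that used either of the two current examples. The resulting model is close to the true iterate and independent of the current pair, so the usual regret inequality bounds the population risk directly. The argument needs neither the empirical risk nor a resampled dataset, and it treats the smooth, nonsmooth and online cases together.
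\end{abstract}

\section{Introduction}

Ranking and metric learning evaluate a model $w$ through a loss $f(w;z,z')$ on two examples. A stochastic gradient method for such a loss has to find partners for each incoming example. Kar et al.\ \cite{Kar} take them from a buffer of size $s$. With $n$ examples they obtain an excess risk of $\cO(1/\sqrt s+1/\sqrt n)$, and they ask what can be said for constant $s$. Yang et al.\ \cite{Yang} answered that the previous example alone suffices. Their main result \cite[Theorems 1 and 2]{Yang} states that, for convex Lipschitz losses, $T$ steps of stochastic gradient descent (SGD) with this pairing and step size $\eta$ give an expected excess risk of
\[
\cO\Big(\sqrt T\eta+\frac{T\eta}{n}+\frac{1+T\eta^2}{T\eta}\Big).
\]
The first term is absent if the loss is $L$-smooth and $\eta\le 2/L$.

The difficulty is that the iterate depends on the pair at which the next gradient is taken. This has two causes: consecutive pairs share an example, and examples are drawn repeatedly. In \cite{Yang} the excess risk is split into an optimization error and a generalization error, and each part has its own analysis. We observe that the split is unnecessary. If every update that used the current examples is deleted, those examples become a fresh test pair. This gives the following.

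\begin{itemize}
\item We prove the main result of \cite{Yang} with explicit constants. The proof consists of the regret inequality, one deterministic induction and a union bound.
\item The same argument covers online gradient descent (OGD). It also covers the rounds in which an example is paired with itself, which \cite{Yang} does not account for.
\item Deleting updates also gives a short proof of the companion bound for nonconvex losses \cite[Theorem 3]{Yang}, under the hypotheses used in its original proof.
\end{itemize}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:alg} recalls the algorithms. Section \ref{sec:gen} states the theorems and the two lemmas behind them, and Section \ref{sec:concl} concludes. Appendices \ref{app:del}--\ref{app:main} contain the whole proof of the main result. Appendix \ref{app:pl} treats nonconvex losses.

\section{Motivating Examples and Related Work}\label{sec:related}

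\subsection{Motivating Examples}

Write $z=(x,y)$, with $x$ bounded and $y\in\{\pm1\}$.

\medskip\noindent\textbf{AUC maximization.} A linear score is trained with the loss $\ell(w^\top(x-x'))\,\mathbb I_{[y=1,\,y'=-1]}$. The hinge function $\ell$ gives a nonsmooth convex problem, and the logistic function gives a smooth one.

\medskip\noindent\textbf{Metric learning.} Here $w$ is a positive semidefinite matrix and the loss is $\ell\big(yy'(1-(x-x')^\top w(x-x'))\big)$. The constraint on $w$ is one reason to allow projections.

\subsection{Related Work}

The analysis in \cite{Yang} follows the stability approach of Hardt et al.\ \cite{Hardt}, which rests on the nonexpansiveness of smooth convex gradient steps. For nonsmooth losses, Bassily et al.\ \cite[Lemma 3.1]{Bassily} used monotonicity of subgradients to show that common steps separate two trajectories only at the rate $\eta\sqrt T$. Wang et al.\ \cite{Wang} later treated Markov chain sampling through on-average stability, again splitting the excess risk at the empirical risk. Nikolakakis et al.\ \cite{Nik} bounded the generalization error of smooth losses for arbitrary data-independent schedules.

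Our tools have clear precedents. Comparing SGD with a run that skips an example is leave-one-out model stability, which Schliserman and Koren \cite{SK} use to bound the generalization error of the output. Lemma \ref{lem:del} is the version of the estimates in \cite{Hardt,Bassily} for such a run. Lemma \ref{lem:reg} is an online-to-batch conversion \cite{CCG} of Zinkevich's regret bound \cite{Zink}. Stepping back to an earlier iterate to gain independence appears in \cite{AD,Yang}, and in the online case our proof reduces to that of \cite{Yang}. Stability has also been used to control the bias of individual rounds under sampling without replacement \cite{NJN,SKM}. Finally, Koren et al.\ \cite{KLMS} pass from regret to population risk for pointwise SGD with replacement, by a different argument for $T=n$ and specially weighted averages.

What we add is a way of combining these tools. We leave out the current pair in each term of the regret, and this removes the empirical risk from the proof.

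\section{Algorithms for Pairwise Learning}\label{sec:alg}

Let $\W\subseteq\mathbb R^d$ be closed and convex, let $\Pi_\W$ be the projection onto $\W$ in the Euclidean norm $\|\cdot\|$, and write $[m]=\{1,\dots,m\}$. Examples are drawn independently from a distribution $\rho$, and the loss $f$ is nonnegative and measurable. We assume that the population risk $F(w)=\E_{z,z'\sim\rho}f(w;z,z')$ is finite and has a minimizer $w^*\in\W$.

Fix $w_{-1}=w_0\in\W$ and step sizes $\eta_1,\dots,\eta_T>0$, and put $\eta_0=0$ and $D=\|w_0-w^*\|$. Given indices $i_0,\dots,i_T$, define
\[
f_t(w)=f(w;z_{i_t},z_{i_{t-1}}),\qquad U_t(w)=\Pi_\W\big(w-\eta_t\nabla f_t(w)\big).
\]
Both algorithms of \cite{Yang} compute
\[
w_t=U_t(w_{t-1}),\qquad \bar w_T=\frac{\sum_{t=1}^T\eta_tw_{t-2}}{\sum_{t=1}^T\eta_t},
\]
and they differ only in the indices.

\medskip\noindent\textbf{Offline setting (SGD).} The sample is $S=(z_1,\dots,z_n)$ with $n\ge2$. The indices are uniform on $[n]$, independent of each other and of $S$.

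\medskip\noindent\textbf{Online setting (OGD).} The examples form a stream $z_0,z_1,\dots$, and $i_t=t$.

\medskip\noindent Expectations are taken over both the examples and the indices.

\section{Generalization Analysis}\label{sec:gen}

\subsection{Excess Generalization Error}

We use the hypotheses of \cite{Yang}. As in that paper, the Lipschitz constant also bounds the (sub)gradient $\nabla f$ used by the algorithm, which is a fixed measurable selection.

\begin{assumption}
Each condition below concerns all functions $g=f(\cdot;z,z')$ and all $x,y\in\W$.
\begin{itemize}
\item[(A1)] Lipschitz continuity: $|g(x)-g(y)|\le G\|x-y\|$ and $\|\nabla g(x)\|\le G$.
\item[(A2)] Smoothness: $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac L2\|y-x\|^2$.
\item[(A3)] Convexity: $g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle$.
\end{itemize}
\end{assumption}

The first two theorems are \cite[Theorems 1 and 2]{Yang} with explicit constants.

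\begin{theorem}[Nonsmooth Problems]\label{thm:ns}
Assume (A1) and (A3). For every $T\ge1$ and $\eta>0$, SGD with $\eta_t=\eta$ satisfies
\[
\E F(\bar w_T)-F(w^*)\le\frac{D^2}{T\eta}+G^2\eta\Big(\frac32+\frac{6T}{n}+4\sqrt T\Big).
\]
The right side is $\cO(1/\sqrt n)$ when $T\asymp n^2$ and $\eta\asymp T^{-3/4}$.
\end{theorem}

\begin{theorem}[Smooth Problems]\label{thm:sm}
Assume (A1), (A2) and (A3). For every $T\ge1$ and $0<\eta\le2/L$, SGD with $\eta_t=\eta$ satisfies
\[
\E F(\bar w_T)-F(w^*)\le\frac{D^2}{T\eta}+G^2\eta\Big(\frac32+\frac{6T}{n}\Big).
\]
The right side is $\cO(1/\sqrt n)$ when $T\asymp n$ and $\eta\asymp T^{-1/2}$.
\end{theorem}

The next theorem is the online form of \cite[Theorem 6(a)]{Yang}, which answers the question in \cite{Kar}.

\begin{theorem}[Online Problems]\label{thm:on}
Assume (A1) and (A3). Then OGD satisfies
\[
\E F(\bar w_T)-F(w^*)\le\frac{D^2+G^2\sum_{t=1}^T(\eta_t^2+2\eta_t\eta_{t-1})}{2\sum_{t=1}^T\eta_t}.
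\]
The right side is $\cO(1/\sqrt T)$ when $\eta_t\asymp T^{-1/2}$.
\end{theorem}

All three follow from the two lemmas below, as shown in Appendix \ref{app:main}.

\subsection{Stability under Deleted Updates}

For $J\subseteq[m]$, let $w_m^J$ be the point obtained from $w_0$ by applying $U_1,\dots,U_m$ in order and omitting every $U_s$ with $s\in J$. The following bound is deterministic.

\begin{lemma}\label{lem:del}
Assume (A1) and (A3), and let $\eta_t=\eta$. Put $\kappa=0$ if (A2) holds and $\eta\le2/L$, and $\kappa=1$ otherwise. For all $m\ge0$ and $J\subseteq[m]$,
\[
\|w_m-w_m^J\|\le G\eta\big(|J|+2\kappa\sqrt m\big).
\]
\end{lemma}

\subsection{From Regret to Excess Risk}

\begin{definition}
A bounded random point $v\in\W$ is \emph{fair for round $t$} if
\[
\E[f_t(v)-f_t(w^*)]=\E[F(v)-F(w^*)].
\]
\end{definition}

The classical online-to-batch conversion needs the iterates themselves to be fair. It is enough that they are close to fair points.

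\begin{lemma}\label{lem:reg}
Assume (A1) and (A3), and let $v_t$ be fair for round $t$ for each $t\in[T]$. Then
\[
\Big(\sum_{t=1}^T\eta_t\Big)\big(\E F(\bar w_T)-F(w^*)\big)\le\frac{D^2}2+\sum_{t=1}^T\eta_t\Big(\frac{G^2\eta_t}2+G^2\eta_{t-1}+2G\,\E\|w_{t-2}-v_t\|\Big).
\]
\end{lemma}

\begin{remark}[Comparison of the proofs]
In \cite{Yang}, Theorems \ref{thm:ns} and \ref{thm:sm} are deduced from Theorems 4, 5 and 6(a) and Lemma 1 of that paper. The nonsmooth stability bound there uses a multiplicative recursion, a parameter tuned to the realized indices, and a second moment computation. These three steps can be replaced by \cite[Lemma 3.1]{Bassily}. Even then, one must prove convergence for the empirical risk
\[
F_S(w)=\frac1{n(n-1)}\sum_{a\ne b}f(w;z_a,z_b),
\]
carry stability over to the averaged output, and compare $F_S$ with $F$ by resampling two examples. Our proof keeps only the regret inequality and a distance recursion. Its probabilistic content is that a model which never used two examples is independent of them, and that two indices coincide with probability $1/n$.
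\end{remark}

\begin{remark}[Repeated indices]
The optimization analysis in \cite{Yang} treats $f_t(w)$, for fixed $w$, as an unbiased estimate of $F_S(w)$. Since $i_t=i_{t-1}$ is possible, its mean given $S$ is in fact $(1-\frac1n)F_S(w)+n^{-2}\sum_af(w;z_a,z_a)$. The rates are unaffected. We handle these rounds by taking $v_t=w^*$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The optimal excess risk bounds for pairing each example with its predecessor follow from the regret inequality once the updates that used the current pair are deleted. The sampling rule enters only through its independence from the data and the frequency with which indices coincide. We have not revisited the strongly convex, high-probability or privacy results of \cite{Yang}. It would be interesting to know whether deletion also gives short proofs of high-probability excess risk bounds.

\begin{thebibliography}{99}\small
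\bibitem{AD} A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
\bibitem{BH} J.-B. Baillon and G. Haddad. Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. \emph{Israel J. Math.}, 26, 1977.
\bibitem{Bassily} R. Bassily, V. Feldman, C. Guzm\'an, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020. arXiv:2006.06914.
\bibitem{CCG} N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inf. Theory}, 50, 2004.
\bibitem{Hardt} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{Kar} P. Kar, B. K. Sriperumbudur, P. Jain, and H. C. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. \emph{ICML}, 2013.
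\bibitem{KNS} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{KLMS} T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. \emph{NeurIPS}, 2022. arXiv:2202.13361.
\bibitem{NJN} D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. \emph{ICML}, 2019.
\bibitem{Nik} K. E. Nikolakakis, A. Karbasi, and D. Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.
\bibitem{PV} P. P\'erez-Aros and E. Vilches. An enhanced Baillon--Haddad theorem for convex functions defined on convex sets. \emph{Appl. Math. Optim.}, 2021. arXiv:1904.04885.
\bibitem{SK} M. Schliserman and T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. \emph{COLT}, 2022. arXiv:2202.13441.
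\bibitem{SKM} U. Sherman, T. Koren, and Y. Mansour. Optimal rates for random order online optimization. \emph{NeurIPS}, 2021. arXiv:2106.15207.
\bibitem{Wang} P. Wang, Y. Lei, Y. Ying, and D.-X. Zhou. Stability and generalization for Markov chain stochastic gradient methods. \emph{NeurIPS}, 2022. arXiv:2209.08005.
\bibitem{Yang} Z. Yang, Y. Lei, P. Wang, T. Yang, and Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. \emph{NeurIPS}, 2021. arXiv:2111.12050.
\bibitem{Zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proof of Stability (Lemma \ref{lem:del})}\label{app:del}

We use two classical facts, on which \cite{Yang} also relies. First, $\Pi_\W$ is nonexpansive, so $\|w_t-w_{t-1}\|\le G\eta_t$. Second, a convex $L$-smooth function $g$ satisfies the Baillon--Haddad inequality \cite{BH}\footnote{The inequality holds on any open convex domain \cite[Theorem 3.1]{PV}, so (A1)--(A3) are needed only on $\W$. Indeed, gradient components normal to the affine hull of $\W$ do not affect $U_t$, so we may discard them and apply the theorem on the relative interior. At a boundary point $x$, any limit $p$ of interior gradients satisfies (A2) and (A3) in place of $\nabla g(x)$. These two inequalities force $\langle p,y-x\rangle$ to be the directional derivative of $g$ at $x$ along $y-x$ for every $y\in\W$. Hence $p=\nabla g(x)$, and the inequality extends to $\W$.}
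\begin{equation}\label{eq:bh}
\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\|\nabla g(x)-\nabla g(y)\|^2/L.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:del}]
For $x,y\in\W$ and $\Delta=\nabla f_s(x)-\nabla f_s(y)$, we have
\begin{equation}\label{eq:step}
\|U_s(x)-U_s(y)\|^2-\|x-y\|^2\le\eta^2\|\Delta\|^2-2\eta\langle\Delta,x-y\rangle\le(2\kappa G\eta)^2 .
\end{equation}
For $\kappa=1$, the last step holds because $\|\Delta\|\le2G$ and, by convexity, $\langle\Delta,x-y\rangle\ge0$. For $\kappa=0$, it follows from \eqref{eq:bh} and $\eta\le2/L$.

We now induct on $m$, the case $m=0$ being trivial. If $m\in J$, only the full run moves at step $m$. It moves by at most $G\eta$, which the additional element of $J$ pays for. If $m\notin J$, both runs apply $U_m$, and \eqref{eq:step} gives
\[
\frac{\|w_m-w_m^J\|^2}{G^2\eta^2}\le\big(|J|+2\kappa\sqrt{m-1}\big)^2+4\kappa^2\le\big(|J|+2\kappa\sqrt m\big)^2.\qedhere
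\]
\end{proof}

\section{Proof of the Regret Conversion (Lemma \ref{lem:reg})}

In this appendix and the next, we subtract $f(w^*;z,z')$ from $f(w;z,z')$. This changes neither the iterates nor the excess risk, and nonnegativity of $f$ will not be used. Now $f_t(w^*)=F(w^*)=0$, fairness reads $\E f_t(v_t)=\E F(v_t)$, and all random variables below are bounded.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Nonexpansiveness of the projection and convexity give
\[
\|w_t-w^*\|^2\le\|w_{t-1}-w^*\|^2-2\eta_tf_t(w_{t-1})+G^2\eta_t^2 .
\]
Summing over $t$ yields the regret inequality
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\eta_tf_t(w_{t-1})\le\frac{D^2}2+\frac{G^2}2\sum_{t=1}^T\eta_t^2 .
\end{equation}
Since $F$ and $f_t$ are $G$-Lipschitz and $\|w_{t-1}-w_{t-2}\|\le G\eta_{t-1}$,
\[
F(w_{t-2})\le f_t(w_{t-1})+\big[F(v_t)-f_t(v_t)\big]+2G\|w_{t-2}-v_t\|+G^2\eta_{t-1}.
\]
The bracket has mean zero. Multiply by $\eta_t$, sum over $t$ and take expectations. The claim follows from \eqref{eq:regret} and the convexity of $F$.
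\end{proof}

\section{Proofs of Excess Generalization Error (Theorems \ref{thm:ns}--\ref{thm:on})}\label{app:main}

\begin{proof}[Proof of Theorems \ref{thm:ns} and \ref{thm:sm}]
Fix $t$ and put $m=\max\{t-2,0\}$, so that $w_{t-2}=w_m$. Define
\[
J=\big\{s\in[m]:\{i_s,i_{s-1}\}\cap\{i_t,i_{t-1}\}\ne\emptyset\big\},\qquad
v_t=\begin{cases}w_m^J&\text{if }i_t\ne i_{t-1},\\ w^*&\text{if }i_t=i_{t-1}.\end{cases}
\]
Condition on all the indices. If $i_t\ne i_{t-1}$, then $z_{i_t}$ and $z_{i_{t-1}}$ are independent draws from $\rho$, and $v_t$ is a function of the other $n-2$ examples. Hence $f_t(v_t)$ and $F(v_t)$ have the same conditional mean. If $i_t=i_{t-1}$, both are zero. So $v_t$ is fair.

Two indices drawn at different times agree with probability $1/n$, so a union bound gives $\E|J|\le4m/n$. We apply Lemma \ref{lem:del} when $i_t\ne i_{t-1}$, and the bound $\|w_m-w^*\|\le D+G\eta m$ otherwise. This gives
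\[
\E\|w_{t-2}-v_t\|\le G\eta\Big(\frac{4m}n+2\kappa\sqrt T\Big)+\frac{D+G\eta m}n .
\]
The average of $m$ over $t\in[T]$ is at most $T/2$, so Lemma \ref{lem:reg} yields
\[
\E F(\bar w_T)-F(w^*)\le\frac{D^2}{2T\eta}+G^2\eta\Big(\frac32+\frac{5T}n+4\kappa\sqrt T\Big)+\frac{2GD}n .
\]
Finally, $\frac{2GD}n\le\frac{D^2}{2T\eta}+\frac{2G^2T\eta}{n^2}$ and $\frac2{n^2}\le\frac1n$. Theorem \ref{thm:ns} follows from $\kappa\le1$, and Theorem \ref{thm:sm} is the case $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:on}]
The point $w_{t-2}$ is independent of $(z_t,z_{t-1})$, so it is already fair. Apply Lemma \ref{lem:reg} with $v_t=w_{t-2}$.
\end{proof}

\section{Additional Results: Nonconvex Problems}\label{app:pl}

This appendix is not needed for the results above. It recovers the rate $\cO(T^{2L/(2L+\mu)}/n)+\cO(1/(T\mu^2))$ of \cite[Theorem 3]{Yang}. The hypothesis now concerns $F_S$, so here we do pass through the empirical risk. We use deletion together with the split into early and late steps from \cite{Hardt}, the recursion from \cite{KNS}, and the one-step lag from \cite{Yang}.

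The original proof takes smoothness to mean that the gradient is $L$-Lipschitz, and it uses unprojected updates. We state both conventions explicitly. The second cannot simply be dropped. On $[-1,2]\times[0,1]$, the loss $(x,y)\mapsto4-x^2+y$ meets the other hypotheses with $\mu=1/10$, yet projected descent started at $(-1,0)$ never moves and has excess risk $3$.

\begin{theorem}
Assume (A1), and let each $f(\cdot;z,z')$ have an $L$-Lipschitz gradient. Suppose that $2\mu(F_S(w)-\min_\W F_S)\le\|\nabla F_S(w)\|^2$ for all $S$ and all $w\in\W$. Run SGD with $\eta_t=2/(\mu(t+1))$. If the projection is inactive along the run and $\sup_{z,z'}f(w_T;z,z')\le B$, then
\[
\E F(w_T)-F(w^*)\le\frac{8(B+G^2/L)\,T^{\frac{2L}{2L+\mu}}+2G^2/\mu}{n}+\frac{18G^2L}{\mu^2T}.
\]
\end{theorem}

\begin{proof}
\emph{Generalization error.} Fix $a\ne b$ in $[n]$. Put $\tilde f=\min\{f,B\}$ and $h(w)=\E_{z,z'}\tilde f(w;z,z')-\tilde f(w;z_a,z_b)$. Then $h$ is $2G$-Lipschitz, $|h|\le B$, and $h(w_T)=F(w_T)-f(w_T;z_a,z_b)$. Let $J\subseteq[T]$ be the set of steps that use index $a$ or $b$. As before, $\E h(w_T^J)=0$ and $\Pr(s\in J)\le4/n$.

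Put $c=2L/\mu$. A deleted step $s$ adds at most $2G/(\mu s)$ to the distance between the two runs. The later steps multiply this by at most $\prod_{r=s+1}^T(1+L\eta_r)\le(T/s)^c$. Hence
\[
h(w_T)-h(w_T^J)\le\sum_{s\in J}\phi(s),\qquad\text{where }\phi(s)=\min\Big\{2B,\frac{4G^2T^c}{\mu s^{1+c}}\Big\}.
\]
Since $\phi$ is nonincreasing, $\E h(w_T)\le\frac4n\int_0^\infty\phi$. Splitting the integral at $\tau=T^{c/(c+1)}$ bounds it by $2(B+G^2/L)\tau$. Averaging over $a\ne b$ gives
\[
\E[F(w_T)-F_S(w_T)]\le8(B+G^2/L)\tau/n.
\]

\emph{Optimization error.} The function $\psi_t=\langle\nabla F_S,\nabla F_S-\nabla f_t\rangle$ is $4GL$-Lipschitz and at most $2G^2$. The pair $(i_t,i_{t-1})$ is independent of $(S,w_{t-2})$, so $\psi_t(w_{t-2})$ has mean zero given $i_t\ne i_{t-1}$. Therefore $\E\psi_t(w_{t-1})\le2G^2/n+8G^2L/(\mu t)$. By smoothness,
\[
F_S(w_t)\le F_S(w_{t-1})-\eta_t\|\nabla F_S(w_{t-1})\|^2+\eta_t\psi_t(w_{t-1})+LG^2\eta_t^2/2 .
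\]
Let $e_t=\E[F_S(w_t)-\min_\W F_S]$, so that $\E\|\nabla F_S(w_{t-1})\|^2\ge\mu e_{t-1}$. Taking expectations and multiplying by $t(t+1)$ gives
\[
t(t+1)e_t\le(t-1)t\,e_{t-1}+\frac{4G^2t}{\mu n}+\frac{18G^2L}{\mu^2}.
\]
Summing over $t$ yields $e_T\le2G^2/(\mu n)+18G^2L/(\mu^2T)$. Add the two bounds and use $\E\min_\W F_S\le F(w^*)$.
\end{proof}

\end{document}
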